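# Limit Distribution of the Qτ Estimators of the Generalized Log-Gamma Distribution

Claude

*Autonomous unpublished manuscript*

The Qτ and weighted Qτ estimators fit a distribution by minimizing a τ scale of quantile residuals. They are known to be $n^{1/2}$ consistent, but their limit law has not been identified, and the claim that it is nonnormal has rested on simulations. We find this law for a class of differentiable τ scales containing the biweight ones, at every generalized log-gamma distribution and in other regular families. It is the law of the almost surely unique solution of a τ regression problem for a Brownian bridge. It follows that parametric bootstrap intervals are asymptotically exact, and that the estimators are neither asymptotically linear nor efficient. In the generalized log-gamma model we prove nonnormality for every scale in the class when the shape parameter is large enough in absolute value. For the weighted estimator with 50% breakdown tuning and a large enough second biweight constant, we prove it at every parameter value. The two thresholds are not explicit.

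KEY WORDS: Brownian bridge; Exact fit; Minimum quantile distance estimators; Parametric bootstrap; τ Estimators.

## 1. INTRODUCTION

The generalized log-gamma family (Stacy 1962; Prentice 1974) is a standard model for the logarithm of skewed positive data. To fit it in the presence of outliers, Agostinelli, Marazzi, and Yohai (2014), hereafter AMY, introduced the Qτ and weighted Qτ (WQτ) estimators. These minimize a τ scale (Yohai and Zamar 1988) of the quantile residuals. AMY showed that they have a high breakdown point and, under regularity conditions, converge at rate $n^{1/2}$. They obtained no limit distribution. Numerical evidence led them to regard the estimators as nonnormal and to use them only as starting values. The later treatments by Agostinelli et al. (2016) and, for censored data, Agostinelli et al. (2017) also stop at the rate.

Limit laws are known for related procedures. Quadratic quantile distances give normal limits (La Riccia 1982; Adjieteh and Brazauskas 2024). When the distance is a general norm, the limit is described through the minimizers of a convex random function (Bolthausen 1977; Pollard 1980; see Bassetti and Regazzini 2005 for the Kantorovich distance). A τ scale is not convex, so it is not clear that the limiting problem has only one solution. The uniqueness results of Kim and Pollard (1990, Lemma 2.6) and Cox (2020) concern, respectively, Gaussian objective functions and functions of a finite-dimensional random vector. Ours is neither. Moreover, a nonlinear function of a Gaussian process can be normal, so a representation of the limit does not decide its normality.

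This article replaces the rate theorem of AMY by convergence in distribution, locally uniformly in the parameter. We prove the required uniqueness and obtain valid confidence intervals. We also show that a normal limit would have to be at least as dispersed as the efficient estimator from a heavily censored sample. This bound yields what is, to our knowledge, the first proof that the estimators are not asymptotically normal. It covers large shape parameters for both estimators, and all parameter values for WQτ with 50% breakdown tuning and a large second biweight constant.

Section 2 describes the models. Section 3 defines the estimators and gives their limit distribution. Section 4 treats nonnormality, and Section 5 discusses what remains open. The proofs are in the supplementary materials that follow Section 5.

## 2. THE GENERALIZED LOG-GAMMA FAMILY AND OTHER REGULAR MODELS

For $\theta=(\mu,\sigma,\lambda)\in\mathbb R\times(0,\infty)\times\mathbb R$, the distribution LG$(\mu,\sigma,\lambda)$ is that of $\mu+\sigma z$, where $z$ has density proportional to $e^{-K(\lambda,z)}$ and

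$$K(\lambda,z)=\frac{e^{\lambda z}-1-\lambda z}{\lambda^2}=z^2\int_0^1(1-t)e^{t\lambda z}\,dt. \tag{1}$$

The value $\lambda=0$ gives the normal model. For $\lambda\ne0$ and $\alpha=\lambda^{-2}$, $z$ is distributed as $\lambda^{-1}\log(V_\alpha/\alpha)$, where $V_\alpha$ is a standard gamma variable with shape $\alpha$.

More generally, let $F_\theta$, $\theta\in\Theta\subset\mathbb R^p$, have quantile function $Q(u,\theta)$, and let $\theta_0$ be an interior point of $\Theta$. We use the following conditions.

**M1.** For $0<u<1$ and $\theta$ near $\theta_0$, $Q$ is continuously differentiable in $(u,\theta)$ and $\partial Q/\partial u>0$. We write
$$d(u,\theta)=(\partial Q/\partial u)^{-1},\qquad d(u)=d(u,\theta_0),\qquad m(u)=d(u)\nabla_\theta Q(u,\theta_0).$$

**M2.** The function $m$ is continuously differentiable on $(0,1)$ and tends to zero at both ends, and $I=\int_0^1m'm'^{\mathrm T}du$ is finite.

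**M3.** There is an integer $k$ such that: (i) for $h\neq0$, $h^{\mathrm T}m$ has fewer than $k$ zeros in $(0,1)$; (ii) if $u_1,\dots,u_k\in(0,1)$ are distinct, $u_{ji}\to u_i$, and $Q(u_{ji},\theta_j)\to Q(u_i,\theta_0)$ for $1\le i\le k$, then $\theta_j\to\theta_0$.

Here $d(u)$ is the density at the $u$-quantile. In smooth models $-m'(u)$ is the gradient of the log-likelihood at that quantile, and $I$ is the Fisher information. By M3(i), $I$ is positive definite.

**Proposition 1.** *The generalized log-gamma family, with its whole parameter space, satisfies M1–M3 with $k=3$ at every $\theta_0$.*

## 3. THE Qτ ESTIMATORS

### 3.1 Scale Measures

Let $\rho_1,\rho_2$ have derivatives $\psi_1,\psi_2$, and let $b$ be a constant. We assume the following for $i=1,2$.

**A:** (i) $\rho_i$ is even and continuously differentiable, $0\le\rho_i\le1$, $\rho_i(0)=0$, and $\rho_i(\infty)=1$; (ii) $\psi_i(t)>0$ whenever $t>0$ and $\rho_i(t)<1$; (iii) $(1+|t|)\psi_i(t)$ is bounded; (iv) $2\rho_2(t)\ge t\psi_2(t)$; (v) $0<b\le1/2$.

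Condition (iv) comes from Yohai and Zamar (1988). The biweight functions $\rho^T(t,c)=1-(1-t^2/c^2)_+^3$ satisfy (i)–(iv) for any constants $c_1,c_2>0$. In particular, A covers the choice $c_1=1.548$, $c_2=6.08$, $b=1/2$ of AMY.

For a measurable function $r$ on $(0,1)$, define

$$s(r)=\inf\Big\{s>0:\int_0^1\rho_1(r/s)\,du\le b\Big\},\qquad \tau^2(r)=s^2(r)\int_0^1\rho_2\big(r/s(r)\big)\,du,$$

with $\tau(r)=0$ if $s(r)=0$. We identify a vector $(r_1,\dots,r_n)$ with the step function equal to $r_j$ on $((j-1)/n,j/n]$. This gives the usual M and τ scales.

### 3.2 Qτ and Weighted Qτ Estimators

Let $y_{(1)}\le\dots\le y_{(n)}$ be the ordered sample and $u_{n,j}=(j-0.5)/n$. Let $r_n(\theta)$ be the vector with entries $y_{(j)}-Q(u_{n,j},\theta)$. Both estimators minimize $\tau(w_nr_n(\theta))$ over $\Theta$.

For the *Qτ estimator*, $w_n=1$. For the *WQτ estimator*, $w_n$ has entries
$$d(u_{n,j},\bar\theta_n)\big/\{u_{n,j}(1-u_{n,j})\}^{1/2},$$
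where $\bar\theta_n$ is the Qτ estimator. (If $\bar\theta_n$ is outside the neighborhood in M1, any weights may be used.)

Since $\Theta$ need not be compact, we allow any measurable function of the ordered sample that comes within a deterministic $o(n^{-1/2})$ of the infimum. We write $\tilde\theta_n$ for either estimator.

### 3.3 The Limit Distribution

Let $C_0$ be the space of continuous functions on $[0,1]$ vanishing at both ends, with supremum norm $\|\cdot\|$. Let $B$ be a standard Brownian bridge. Put

$$\kappa(u)=1/d(u)\ \text{ for Qτ},\qquad \kappa(u)=\{u(1-u)\}^{-1/2}\ \text{ for WQτ},$$

and define

$$L(x,h)=\tau\big(\kappa\,(x-h^{\mathrm T}m)\big),\qquad x\in C_0,\ h\in\mathbb R^p.$$

**Theorem 1.** *Assume A and M1–M3. For either estimator, $L(B,\cdot)$ has almost surely a unique minimizer $H$. If $\theta_n\to\theta_0$ and the $n$th sample consists of $n$ independent observations from $F_{\theta_n}$, then*
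$$n^{1/2}(\tilde\theta_n-\theta_n)\xrightarrow{\ \mathcal L\ }H.$$

Taking $\theta_n=\theta_0$ recovers $n^{1/2}$ consistency. No rate is required of $\theta_n\to\theta_0$.

### 3.4 Efficiency and Tail Behavior

Define

$$I_c=\int_0^{1-b}m'm'^{\mathrm T}du+\frac1b\,m(1-b)\,m(1-b)^{\mathrm T}.$$

This is the information in one observation that is right censored at the $(1-b)$-quantile. It is positive definite by M3(i).

**Theorem 2.** *Assume A and M1–M3, and let $\ell\in\mathbb R^p$, $\ell\ne0$. For either estimator:*

*(a) $H=G+R$, where $G\sim N(0,I^{-1})$ and $R$ is symmetric and independent of $G$. Also $|H|\le C\|B\|$ for a constant $C$. Thus $H$ has a positive continuous density and sub-Gaussian tails.*

*(b) $\ell^{\mathrm T}H$ and $B$ are not jointly normal. Consequently $\operatorname{var}(\ell^{\mathrm T}H)>\ell^{\mathrm T}I^{-1}\ell$, and there is no centered square integrable $\varphi$ such that, under $\theta_0$,*
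$$n^{1/2}\ell^{\mathrm T}(\tilde\theta_n-\theta_0)=n^{-1/2}\sum_{i=1}^n\varphi(y_i)+o_p(1).$$

*(c) We have*
$$\liminf_{t\to\infty}t^{-2}\log P(\ell^{\mathrm T}H>t)\ge-\frac1{2\,\ell^{\mathrm T}I_c^{-1}\ell}.$$
*In particular, if $\ell^{\mathrm T}H$ is normal, then*
$$\operatorname{var}(\ell^{\mathrm T}H)\ge\frac{(\ell^{\mathrm T}h)^2}{h^{\mathrm T}I_ch}\qquad\text{for every }h\ne0. \tag{2}$$

The decomposition in (a) is an explicit case of the convolution theorem of Hájek (1970). Parts (b) and (c) rest on the exact fit property of high breakdown estimators (Rousseeuw and Leroy 1987). A different link between breakdown and tail behavior appears in He et al. (1990).

### 3.5 Confidence Intervals

Let $\phi$ be a real function, continuously differentiable near $\theta_0$, with $\nabla\phi(\theta_0)\neq0$. Let $q_n(\beta,\theta)$ be the $\beta$-quantile of $n^{1/2}\{\phi(\tilde\theta_n)-\phi(\theta)\}$ under $F_\theta$, which can be simulated.

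**Corollary 1.** *Assume A and M1–M3, and let $0<\beta<1$. Under any sequence $\theta_n\to\theta_0$, the probability that*
$$\big[\phi(\tilde\theta_n)-n^{-1/2}q_n(1-\beta/2,\tilde\theta_n),\ \ \phi(\tilde\theta_n)-n^{-1/2}q_n(\beta/2,\tilde\theta_n)\big]$$
*contains $\phi(\theta_n)$ tends to $1-\beta$.*

## 4. NONNORMALITY OF THE LIMIT

Theorem 2(b) excludes the usual route to asymptotic normality, but it leaves open whether $H$ itself is normal. We now address this question.

**Theorem 3.** *Consider the generalized log-gamma family, and assume A.*

*(a) There is $\lambda^*<\infty$, depending only on $\rho_1,\rho_2,b$, such that, if $|\lambda_0|\ge\lambda^*$, none of the three coordinates of $H$ is normal. This holds for both Qτ and WQτ.*

*(b) Let $b=1/2$ and $\rho_2=\rho^T(\cdot,c_2)$. There is $c^*<\infty$, depending only on $\rho_1$, such that, if $c_2\ge c^*$, the limit $H$ of the WQτ estimator is not trivariate normal at any $\theta_0$.*

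Both proofs show that the center of the law of $H$ is too concentrated to be compatible with (2). In (a), the information about the shape that survives censoring decreases like $(1-b)^{2\lambda_0^2}$ on the exponential scale. Yet, with probability bounded away from zero, $H$ is exponentially smaller than such information would allow. In (b), for bounded $\lambda_0$, the WQτ limit approaches a weighted least squares limit. We exhibit a linear combination whose least squares variance is at most $1/12$, whereas (2) would require at least $1/10.8$.

## 5. DISCUSSION

Under A, the limit distributions of the Qτ and WQτ estimators are now determined throughout the generalized log-gamma family. The estimators can therefore be used for inference directly, through Corollary 1. Theorem 2(b) also shows that an efficient final step, such as the one recommended by AMY, strictly reduces the asymptotic variance of every linear combination of the parameters.

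Our answer to the normality question is incomplete in one respect: we have no numerical values for $\lambda^*$ and $c^*$. With the constants used by AMY, Theorems 1 and 2 hold at every parameter value, but we prove that $H$ is nonnormal only for sufficiently large $|\lambda_0|$. We expect nonnormality at the remaining values too, but have not proved it. We have also not studied the finite sample coverage of the intervals.

## SUPPLEMENTARY MATERIALS

We write Leb for Lebesgue measure. Integrals without limits are over $(0,1)$, and $C$ denotes constants that may change. Let $\mathcal H$ be the set of absolutely continuous $x\in C_0$ with $\int x'^2<\infty$.

We use the following standard facts (Bogachev 1998). The law of $B$ has full support in $C_0$. For $x\in\mathcal H$, the laws of $B+x$ and $B$ are equivalent (Cameron–Martin theorem). For every ball $N$ centered at zero, the Cameron–Martin formula and Jensen's inequality give

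$$P(B\in x+N)\ge\exp\Big(-\tfrac12\int x'^2\Big)P(B\in N). \tag{3}$$

### S.1 Properties of the Scales

**Lemma 1.** *Under A, $s$ and $\tau$ are absolutely homogeneous, and the following hold.*

*(a) $C^{-1}s(r)\le\tau(r)\le s(r)$.*

*(b) For $0<\varepsilon<b$ there is $C_\varepsilon$, depending only on $\rho_1,b,\varepsilon$, such that $\mathrm{Leb}\{|r|\le C_\varepsilon s(r)\}\ge1-b-\varepsilon$, and such that $\mathrm{Leb}\{|r|>t\}\le b-\varepsilon$ implies $s(r)\le C_\varepsilon t$.*

*(c) If $r\neq0$ a.e. and $r_j\to r$ a.e., then $s(r_j)\to s(r)>0$ and $\tau(r_j)\to\tau(r)$.*

*(d) If $r\ne0$ a.e. and $\zeta$ is bounded, then*
$$\frac{d}{dt}\tau^2(r+t\zeta)\Big|_{t=0}=\int\Psi_r(r(u))\,\zeta(u)\,du.$$
*Here $\Psi_r$ is odd, continuous, nonnegative on $[0,\infty)$, and positive on some interval $(0,\delta)$. The derivative is continuous at $r$ under a.e. convergence.*

*Proof.* Homogeneity is immediate. The function $\Phi(s)=\int\rho_1(r/s)$ is continuous and nonincreasing, and it tends to zero at infinity.

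(a) If $s=s(r)>0$, then $\Phi(s)=b$. Choose $t_0>0$ with $\rho_1(t_0)=b/2$. Then $\mathrm{Leb}\{|r|>t_0s\}\ge b/2$, so $(b/2)\rho_2(t_0)\le\int\rho_2(r/s)\le1$.

(b) For $s>s(r)$ we have $\rho_1(C)\,\mathrm{Leb}\{|r|>Cs\}\le b$. Take $C$ large and let $s\downarrow s(r)$. For the second assertion, use $\Phi(s)\le b-\varepsilon+\rho_1(t/s)$.

(c) Now $\Phi(0+)=1$. At a root of $\Phi(s)=b$, the set $\{0<\rho_1(r/s)<1\}$ has positive measure, so $\Phi'(s)<0$. The root is therefore unique, and dominated convergence gives the claim.

(d) Put $s=s(r)$. The implicit function theorem, with A(iii), gives the formula with

$$\Psi_r(t)=s\{W\psi_1(t/s)+\psi_2(t/s)\},\qquad W=\frac{\int\{2\rho_2(r/s)-\psi_2(r/s)\,r/s\}}{\int\psi_1(r/s)\,r/s}.$$

By A(iv), $W\ge0$. Continuity follows from (c) and dominated convergence. ∎

We repeatedly use the following consequence of (b). If $r=\kappa(x-h^{\mathrm T}m)$, then

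$$|x-h^{\mathrm T}m|\le Cs(r)\ \text{ on a closed subset of }[\varepsilon,1-\varepsilon]\text{ of measure at least }1-b-3\varepsilon. \tag{4}$$

The constant depends only on $C_\varepsilon$ and on the minimum of $\kappa$ over $[\varepsilon,1-\varepsilon]$.

### S.2 The Limiting Problem

Let $\mathcal G$ be the Borel set of those $x\in C_0$ such that, for almost every $u$ and every integer $M$,

$$\liminf_{j\to\infty}\ j\,\mathrm{Leb}\{v\in(0,1/j):|x(u+v)-x(u)|\le Mv\}=0.$$

This set is invariant under multiplication by nonzero constants and under addition of elements of $C_0\cap C^1(0,1)$. If $x\in\mathcal G$ and $\varphi\in C^1(0,1)$, then $x\neq\varphi$ a.e., because the displayed property fails at any density point of $\{x=\varphi\}$.

For fixed $u$ and small $v$, $P(|B(u+v)-B(u)|\le Mv)\le CMv^{1/2}$. Fatou's lemma and Fubini's theorem therefore give $P(B\in\mathcal G)=1$. By Lemma 1(c), $L$ is continuous on $\mathcal G\times\mathbb R^p$.

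**Lemma 2.** *For $x\in C_0$ and $h\in\mathbb R^p$, we have $L(x,0)\le C\|x\|$ and $|h|\le C\{\|x\|+L(x,h)\}$.*

*Proof.* Take $\varepsilon=b/6$. Since $\kappa$ is bounded on $[\varepsilon,1-\varepsilon]$, the first inequality follows from Lemma 1(a),(b).

By (4), $|h^{\mathrm T}m|\le C\{\|x\|+L(x,h)\}$ on a subset of $[\varepsilon,1-\varepsilon]$ of measure at least $1/4$. This subset contains $k$ points $u_i$ separated by at least $1/(8k)$. The matrices with rows $m(u_i)^{\mathrm T}$, over all such configurations, form a compact set, and each has rank $p$ by M3(i). This gives the second inequality. ∎

Thus, for $x\in\mathcal G$, the minimum of $L(x,\cdot)$ is attained, and every minimizer satisfies $|h|\le C\|x\|$. Let $\mathcal U$ be the set of $x\in\mathcal G$ with a unique minimizer, denoted $T(x)$. Having two minimizers at distance at least $1/j$ is a closed condition in $\mathcal G$, so $\mathcal U$ is Borel. The map $T$ is continuous on $\mathcal U$, and

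$$T(ax+h^{\mathrm T}m)=aT(x)+h,\qquad a\ne0. \tag{5}$$

**Lemma 3.** $P(B\in\mathcal U)=1$.

*Proof.* We first show that all minimizers have the same derivative with respect to the path. Deducing uniqueness from differentiability of the minimum value is a known device; see Pimentel (2014), and compare Cox (2020).

Fix a smooth $\zeta$ with compact support in $(0,1)$, and put $D(x,h)=\partial_tL^2(x+t\zeta,h)|_{t=0}$. Let $E_\zeta$ be the set of $x\in\mathcal G$ having two minimizers with different values of $D$. By Lemmas 1(d) and 2, it is a countable union of relatively closed sets.

Fix $x\in\mathcal G$ and let $v(t)=\min_hL^2(x+t\zeta,h)$. Suppose that $x+t_0\zeta\in E_\zeta$. Then there are minimizers $h_1,h_2$ and a rational $q$ with
$$D(x+t_0\zeta,h_1)<q<D(x+t_0\zeta,h_2).$$
Bound $v(t)$ above using $h_1$ for $t>t_0$ and $h_2$ for $t<t_0$. This shows that $v(t)-qt$ has a strict local maximum at $t_0$. A real function has at most countably many strict local maxima, so there are at most countably many such $t_0$.

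By Fubini's theorem, $P(B+t\zeta\in E_\zeta)=0$ for almost every $t$. The Cameron–Martin theorem then gives $P(B\in E_\zeta)=0$.

Apply this to countably many nonnegative bumps $\zeta$, one in each interval with rational ends. Almost surely, any two minimizers $h_1,h_2$, with residuals $r_i=\kappa(B-h_i^{\mathrm T}m)$, then satisfy

$$\Psi_{r_1}(r_1(u))=\Psi_{r_2}(r_2(u))\qquad\text{for all }u\in(0,1). \tag{6}$$

Call $u\in(0,1)$ a *crossing* of a function if the function takes both signs in every neighborhood of $u$. By M2 and the Cauchy–Schwarz inequality, $|m(u)|\le Cu^{1/2}$. The law of the iterated logarithm therefore shows that, almost surely and for all $h$ simultaneously, $B-h^{\mathrm T}m$ takes both signs on every interval $(0,\varepsilon)$.

It follows that $r_1$ has a crossing in every such interval. Otherwise each point of the interval would have a neighborhood on which $r_1\ge0$ or $r_1\le0$, but not both, since $r_1\neq0$ a.e. By connectedness, $r_1$ would have a single sign there. Hence $r_1$ has infinitely many crossings.

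At a crossing $u$ of $r_1$ we have $r_1(u)=0$. By Lemma 1(d), $u$ is a crossing of the left side of (6), hence of the right side, and hence of $r_2$. Thus $r_2(u)=0$ also. So $(h_1-h_2)^{\mathrm T}m$ has infinitely many zeros, and M3(i) gives $h_1=h_2$. ∎

We can now define $H=T(B)$.

**Lemma 4** (exact fit). *Let $x\in C_0$ and suppose that $\mathrm{Leb}\{x=h^{\mathrm T}m\}>1-b$. If $x_j\in\mathcal U$ and $x_j\to x$, then $T(x_j)\to h$.*

*Proof.* For small $\varepsilon$, the set $\{x=h^{\mathrm T}m\}\cap[\varepsilon,1-\varepsilon]$ has measure at least $1-b+\varepsilon$. Lemma 1 gives $L(x_j,h)\to0$, so $L(x_j,T(x_j))\to0$.

The sequence $T(x_j)$ is bounded. By (4), with $\varepsilon$ arbitrarily small, any limit point $h^*$ satisfies $\mathrm{Leb}\{x=h^{*\mathrm T}m\}\ge1-b$. Since $b\le1/2$, the two coincidence sets overlap in positive measure. Hence $h^*=h$ by M3(i). ∎

### S.3 Proof of Theorem 1 and Corollary 1

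Write $y_{(j)}=Q(U_{(j)},\theta_n)$, where the $U_{(j)}$ are uniform order statistics. Let $B_n\in C_0$ be the polygonal function with $B_n(u_{n,j})=n^{1/2}(U_{(j)}-u_{n,j})$. The uniform quantile process $B_n$ converges weakly to $B$ (Shorack and Wellner 1986, chap. 3). By Skorokhod's representation we may assume that $\|B_n-B\|\to0$ almost surely. Fix an outcome for which this holds and $B\in\mathcal U$.

Suppose that $w_n\to\kappa d$ locally uniformly on $(0,1)$, which is trivial for Qτ. If $h_n\to h$, then M1 and the mean value theorem give

$$n^{1/2}w_n\,r_n(\theta_n+n^{-1/2}h_n)\to\kappa(B-h^{\mathrm T}m)$$

locally uniformly. By Lemma 1(c),

$$n^{1/2}\tau\big(w_nr_n(\theta_n+n^{-1/2}h_n)\big)\to L(B,h). \tag{7}$$

Taking $h_n=0$ shows that $\tau(w_nr_n(\tilde\theta_n))=O(n^{-1/2})$.

Apply Lemma 1(a),(b) with $\varepsilon=b/6$, as in Lemma 2. For large $n$ we obtain $k$ grid points $v_{n1},\dots,v_{nk}$, bounded away from $0$, from $1$ and from each other, at which $r_n(\tilde\theta_n)=O(n^{-1/2})$. The same bound holds there for $r_n(\theta_n)$. Hence

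$$Q(v_{ni},\tilde\theta_n)-Q(v_{ni},\theta_n)=O(n^{-1/2}),\qquad1\le i\le k. \tag{8}$$

Consider any subsequence along which each $v_{ni}$ converges, say to $v_i$. By M3(ii), $\tilde\theta_n\to\theta_0$. The left sides of (8) then form a vector $M_n(\tilde\theta_n-\theta_n)$, where $M_n$ tends to the matrix with rows $m(v_i)^{\mathrm T}/d(v_i)$. This matrix has rank $p$. It follows that $n^{1/2}(\tilde\theta_n-\theta_n)$ is bounded.

By (7), every limit point of this sequence minimizes $L(B,\cdot)$. The sequence therefore converges to $T(B)$.

This proves the theorem for Qτ. In particular $\bar\theta_n\to\theta_0$, so the WQτ weights converge locally uniformly to $\kappa d$, and the same argument applies to WQτ. The proof also shows that the convergence holds jointly with that of $B_n$. ∎

For the corollary we use the standard argument for the parametric bootstrap (Beran 1997). By Theorem 2(a), proved next, $\nabla\phi(\theta_0)^{\mathrm T}H$ has a continuous and strictly increasing distribution function. By Theorem 1 and the delta method, $q_n(\beta,\theta_n')$ tends to its $\beta$-quantile for every sequence $\theta_n'\to\theta_0$. Hence $q_n(\beta,\tilde\theta_n)$ tends to that quantile in probability, and Slutsky's lemma completes the proof. ∎

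### S.4 Proof of Theorem 2

(a) Put $G=I^{-1}\int m'\,dB$. Since $\int m'=0$, we have $G\sim N(0,I^{-1})$ and $\operatorname{cov}(G,B(u))=I^{-1}m(u)$. Thus $B-G^{\mathrm T}m$ is independent of $G$. By (5), $H=G+R$ with $R=T(B-G^{\mathrm T}m)$, and $R$ is symmetric because $T$ is odd. The bound on $|H|$ follows from Lemma 2.

(b) Suppose that $\ell^{\mathrm T}H$ and $B$ are jointly normal. Being a centered function of $B$, the variable $\ell^{\mathrm T}T(B)$ then lies in the closed linear span of the $B(u)$. So it equals $\int g\,dB$ for some $g\in L^2(0,1)$. For $x\in\mathcal H$ and positive integers $j$, the Cameron–Martin theorem and (5) give

$$\ell^{\mathrm T}T(x+B/j)=\int gx'+\frac1j\int g\,dB\qquad\text{a.s.}$$

Letting $j\to\infty$ and using Lemma 4, we obtain

$$\int gx'=\ell^{\mathrm T}h\quad\text{whenever }x\in\mathcal H\text{ and }\mathrm{Leb}\{x=h^{\mathrm T}m\}>1-b. \tag{9}$$

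Take a finite smooth partition of unity $(\chi_i)$ on $[0,1]$, with supports of length less than $b$. Each $x_i=\chi_i\,\ell^{\mathrm T}m$ vanishes on a set of measure greater than $1-b$, so (9) gives $\int gx_i'=0$. But (9) applied to $\sum x_i=\ell^{\mathrm T}m$ gives $\sum\int gx_i'=|\ell|^2>0$, a contradiction.

If $\operatorname{var}(\ell^{\mathrm T}R)=0$, then $\ell^{\mathrm T}H=\ell^{\mathrm T}G$ would be jointly normal with $B$. This proves the variance inequality. The linear expansion in (b) would also force joint normality, by Bahadur's representation of sample quantiles, the central limit theorem, and the joint convergence proved in S.3.

(c) Choose $h$ with $\ell^{\mathrm T}h>1$, and $q\in(1-b,1)$. Let $x\in\mathcal H$ equal $h^{\mathrm T}m$ on $[0,q]$ and be linear on $[q,1]$. By Lemma 4 there is a ball $N$ centered at zero such that $\ell^{\mathrm T}T>1$ on $(x+N)\cap\mathcal U$. By (5) and (3),

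$$P(\ell^{\mathrm T}H>t)\ge P(B\in tx+tN)\ge\exp\Big(-\frac{t^2}2\int x'^2\Big)P(B\in tN).$$

The last probability tends to one as $t\to\infty$. As $q\downarrow1-b$, we have $\int x'^2\to h^{\mathrm T}I_ch$. The infimum of $h^{\mathrm T}I_ch$ over $\ell^{\mathrm T}h>1$ is $(\ell^{\mathrm T}I_c^{-1}\ell)^{-1}$, which proves the tail bound.

For a centered normal variable with variance $v$, the lower limit in (c) is $-1/(2v)$. Thus $v\ge\ell^{\mathrm T}I_c^{-1}\ell$, and (2) follows from the Cauchy–Schwarz inequality. ∎

### S.5 Proof of Proposition 1

By (1), $|\partial_\lambda K|\le|z|K$ and $\partial_zK=z+\lambda K$. By convexity in $z$, $K\ge c|z|-C$ for some $c>0$, locally uniformly in $\lambda$. Dominated convergence shows that $F_\theta(y)$ is continuously differentiable in $(y,\theta)$ and that the Fisher information is finite and locally bounded. The density is positive, and $m(u)=-\nabla_\theta F_\theta(y)$ at $y=Q(u,\theta)$. This gives M1 and M2.

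Up to additive constants and nonzero factors, the three scores are $\partial_zK$, $z\partial_zK$ and $\partial_\lambda K$. For $\lambda\ne0$ these are

$$\frac{e^{\lambda z}-1}{\lambda},\qquad\frac{ze^{\lambda z}-z}{\lambda},\qquad\frac{ze^{\lambda z}+z}{\lambda^2}-\frac{2(e^{\lambda z}-1)}{\lambda^3}.$$

Together with the constant function, they form a basis of the span of $1,z,e^{\lambda z},ze^{\lambda z}$. For $\lambda=0$ they are $z$, $z^2$, $z^3/6$. In both cases, differentiating twice shows that a nonzero element of the span has at most three real zeros.

If $h\neq0$ and $h^{\mathrm T}m$ had three zeros in $(0,1)$, then, since it also vanishes at $0$ and $1$, Rolle's theorem would give four zeros of $h^{\mathrm T}m'$. This proves M3(i), at every parameter value.

Write $Q(u,\theta)=\mu+\sigma Q^*(u,\lambda)$. For $\mathbf u=(u_1,u_2,u_3)$ with $u_1<u_2<u_3$, let

$$P(\mathbf u,\lambda)=\frac{Q^*(u_3,\lambda)-Q^*(u_1,\lambda)}{Q^*(u_2,\lambda)-Q^*(u_1,\lambda)}.$$

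The derivative $\partial_\lambda P$ is a nonzero multiple of the determinant with rows $(1,Q^*(u_i,\lambda),\partial_\lambda Q^*(u_i,\lambda))$. By M3(i) this determinant never vanishes, so $P(\mathbf u,\cdot)$ is strictly monotone.

In the setting of M3(ii), $P(\mathbf u_j,\lambda_j)\to P(\mathbf u,\lambda_0)$. For any $\delta>0$, this limit lies strictly between the limits of $P(\mathbf u_j,\lambda_0-\delta)$ and $P(\mathbf u_j,\lambda_0+\delta)$. Monotonicity gives $\lambda_j\to\lambda_0$. The convergence of two of the quantiles then gives $\sigma_j\to\sigma_0$ and $\mu_j\to\mu_0$. ∎

### S.6 Proof of Theorem 3(a)

Changing $(\mu_0,\sigma_0)$ only rescales the first two coordinates of $H$. The reflection $y\mapsto-y$ changes the sign of $\lambda_0$ and, in law, the signs of $H_1$ and $H_3$. We may therefore take $\lambda_0\ge0$ and choose $\mu_0,\sigma_0$ freely.

For $\lambda>0$, put $\alpha=\lambda^{-2}$ and write the model as $y=\nu+\varsigma q$, where $q=\alpha\log V_\alpha-\log\Gamma(1+\alpha)$. Then

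$$\mu=\nu+\varsigma\{\alpha\log\alpha-\log\Gamma(1+\alpha)\},\qquad\sigma=\varsigma\alpha^{1/2},\qquad\lambda=\alpha^{-1/2}. \tag{10}$$

We work at $\nu=0$, $\varsigma=1$. Let $m=(m_1,m_2,m_3)$ and the minimizer $Z=T_\alpha(B)$ refer to the coordinates $(\nu,\varsigma,\alpha)$. Then $H$ is obtained by applying the Jacobian of (10) to $Z$.

Put $\gamma(\alpha)=\alpha^{-1}\log\Gamma(1+\alpha)$ and $\xi(q)=\exp\{q/\alpha+\gamma(\alpha)\}$. Both $\gamma$ and $\gamma'$ are bounded near zero. The density of $q$ is $e^{q-\xi(q)}$. If $q_\alpha(u)$ denotes its quantile function, then

$$m_1=d=e^{q_\alpha-\xi(q_\alpha)},\qquad m_2=q_\alpha m_1,\qquad m_3'=\xi(q_\alpha)\{\gamma'(\alpha)-q_\alpha/\alpha^2\}.$$

As $\alpha\to0$, the density tends to $e^q1_{\{q<0\}}$, so $q_\alpha(u)\to\log u$. Integrating the density also gives
$$0\le q_\alpha(u)-\log u\le\xi(q_\alpha(u)).$$
The right side is $o(\alpha)$ uniformly on $(0,1-\varepsilon]$. Hence, uniformly on that interval,
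$$m_3'(u)=\{1+o(1)\}\,e^{\gamma(\alpha)}\alpha^{-2}u^{1/\alpha}|\log u|.$$
It follows that, locally uniformly on $(0,1)$,

$$m_1(u)\to u,\qquad m_2(u)\to u\log u,\qquad\alpha\log m_3(u)\to\log u, \tag{11}$$

and that

$$\alpha\log(I_c)_{33}\to2\log(1-b). \tag{12}$$

For both estimators, $\kappa$ is bounded above and away from zero on each $[\varepsilon,1-\varepsilon]$, uniformly for small $\alpha$.

**Lemma 5.** *Let $\alpha_j\to0$, let $x_j\to x$ in $C_0$, and let $z_j\in\mathbb R^3$. Let $S_j\subset[\varepsilon,1-\varepsilon]$ be closed sets with $\mathrm{Leb}(S_j)\ge c>0$ and $\max S_j\to t$. Suppose that $|x_j-z_j^{\mathrm T}m|\le e_j$ on $S_j$, where $m$ is taken at $\alpha_j$ and $(e_j)$ is bounded. Then $(z_{j1},z_{j2})$ is bounded, and*
$$\limsup\alpha_j\log|z_{j3}|\le-\log t.$$
*If $e_j\to0$, there are $a_1,a_2$ such that $x(u)=a_1u+a_2u\log u$ on a subset of $[0,t]$ of measure at least $c$.*

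*Proof.* Choose points $u_{j1}<u_{j2}<u_{j3}=\max S_j$ in $S_j$, separated by at least $c/3$. Consider the matrices with rows
$$\big(m_1(u_{ji}),\ m_2(u_{ji}),\ m_3(u_{ji})/m_3(u_{j3})\big),\qquad i=1,2,3.$$
By (11), they are bounded for large $j$ and their third column tends to $(0,0,1)^{\mathrm T}$. The vectors $(u,u\log u)$ at two distinct points are linearly independent, so every limit point of these matrices is invertible. Thus $z_{j1}$, $z_{j2}$ and $z_{j3}m_3(u_{j3})$ are bounded. With (11), this proves the first two assertions.

It also shows that $z_{j3}m_3\to0$ uniformly on $[\varepsilon,t-\delta]$ for each $\delta>0$. Pass to a subsequence on which $(z_{j1},z_{j2})\to(a_1,a_2)$. If $e_j\to0$, then $x-a_1u-a_2u\log u$ tends to zero uniformly on $S_j\cap[0,t-\delta]$, whose measure is at least $c-\delta-o(1)$. Letting $\delta\to0$ proves the last assertion. ∎

Set $\delta=b/4$ and $x(u)=u(b-\delta-u)_+$. Let $\alpha_j\to0$, and let $x_j\to x$ be paths for which $z_j=T_{\alpha_j}(x_j)$ is defined.

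Since $x$ vanishes on a set of measure $1-b+\delta$, Lemma 1 shows that the criterion at $h=0$ tends to zero. So does its minimum. By (4) with $\varepsilon=\delta/3$, Lemma 5 applies along any subsequence on which $\max S_j$ converges, with $c=1-b-\delta$ and $e_j\to0$.

On $(0,b-\delta)$, the function $x$ agrees with any $a_1u+a_2u\log u$ at no more than two points. Hence $t\ge(b-\delta)+c=1-2\delta$. We conclude that $(z_{j1},z_{j2})$ is bounded and that
$$\limsup\alpha_j\log|z_{j3}|\le-\log(1-2\delta).$$

Since the sequences were arbitrary, there is a ball $N$ centered at $x$ such that, for all small $\alpha$, $|T_\alpha|\le(1-3\delta)^{-1/\alpha}$ on $N$ wherever $T_\alpha$ is defined. Therefore

$$P\{|Z|\le(1-3\delta)^{-1/\alpha}\}\ge P(B\in N)>0, \tag{13}$$

and the right side does not depend on $\alpha$.

Differentiating (10) shows that each coordinate of $H$ has the form $\ell^{\mathrm T}Z$, with $|\ell|\le\alpha^{-2}$ and $|\ell_3|\ge1$ for small $\alpha$. Indeed, the three values of $\ell_3$ are $\log\alpha+O(1)$, $\alpha^{-1/2}/2$ and $-\alpha^{-3/2}/2$.

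Suppose that one of these coordinates is normal along a sequence $\alpha\to0$. By (2) with $h=(0,0,1)^{\mathrm T}$ and by (12), its standard deviation is at least $\{1-b+o(1)\}^{-1/\alpha}$. Then

$$P\{|\ell^{\mathrm T}Z|\le\alpha^{-2}(1-3\delta)^{-1/\alpha}\}\le\alpha^{-2}\Big(\frac{1-b+o(1)}{1-3\delta}\Big)^{1/\alpha}\to0,$$

because $3\delta<b$. This contradicts (13). ∎

### S.7 Proof of Theorem 3(b)

We first bound the censored information for location.

**Lemma 6.** *For every generalized log-gamma distribution with $\lambda\ge0$,*
$$J:=\int_0^{1/2}d'^2+2d(1/2)^2\le10.8\Big(\int d\Big)^2.$$

*Proof.* The inequality is invariant under changes of location and scale. For $\lambda=0$ it reads $1/2+1/\pi\le2.7/\pi$, which is true.

For $\lambda>0$, take $y=\log V_\alpha$. If $\xi(u)$ now denotes the gamma quantile function, then
$$d=\xi^\alpha e^{-\xi}/\Gamma(\alpha),\qquad d'=\alpha-\xi,\qquad dd''=-\xi.$$
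Put $g=\xi(1/2)$ and $D=d(1/2)$. We use two published inequalities, valid for $\alpha>0$:

- $\alpha-1/3<g<\alpha$ (Chen and Rubin 1986);
- $\Gamma(\alpha+1)^2/\Gamma(\alpha+1/2)^2\le\alpha+1/\pi$ (Watson 1959).

By the duplication formula,
$$\int d=\frac{\Gamma(2\alpha)}{4^\alpha\Gamma(\alpha)^2}=\frac{\Gamma(\alpha+1/2)}{2\pi^{1/2}\Gamma(\alpha)}.$$
It is therefore enough to prove that $J\le J^*:=2.7\alpha^2/(\pi\alpha+1)$.

Suppose that $\alpha\le1/2$. On $(0,1/2)$ we have $0<d'\le\alpha$, so $D\le\alpha/2$ and $J\le\alpha^2\le J^*$.

Suppose that $\alpha\ge1/2$. Integration by parts and $\int_0^{1/2}\xi=\alpha/2-D$ give

$$J=\frac\alpha2-(1-\alpha+g)D+2D^2\le\frac\alpha2-\frac23D+2D^2.$$

By Stirling's lower bound, $D\le\alpha^\alpha e^{-\alpha}/\Gamma(\alpha)\le(\alpha/2\pi)^{1/2}$. Convexity in $D$ yields
$$J\le\max\{\alpha/2,\ 0.82\alpha-0.26\alpha^{1/2}\}.$$
On the other hand, $J^*\ge0.52\alpha$ for $\alpha\ge1/2$. Also, since $\pi\alpha+1\ge2(\pi\alpha)^{1/2}$,

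$$J^*=\frac{2.7}\pi\Big(\alpha-\frac{\alpha}{\pi\alpha+1}\Big)\ge0.85\alpha-0.25\alpha^{1/2}.$$

Thus $J\le J^*$. ∎

Suppose that Theorem 3(b) is false. Then there are constants $c_j\to\infty$ and shapes $\lambda_j\ge0$ for which the WQτ limit $H^{(j)}$, with $\rho_2=\rho^T(\cdot,c_j)$, is normal. We may assume that $\lambda_j\to\lambda\in[0,\infty]$.

Put $X=\kappa B$. For WQτ this process does not depend on $j$, and $E\int X^2=1$. Fix a path $B\in\mathcal G$ for which $\int X^2<\infty$ and all the minimizers are unique. Let
$$r_j=X-\kappa H^{(j)\mathrm T}m^{(j)}$$
be the optimal residual, where $m^{(j)}$ is the function $m$ at $\lambda_j$. When $\lambda<\infty$, we take $\mu_0=0$ and $\sigma_0=1$, so that $m^{(j)}\to m$ locally uniformly.

We claim that $\liminf s(r_j)>0$. Otherwise (4), whose constant does not involve $\rho_2$, shows that along a subsequence $B-H^{(j)\mathrm T}m^{(j)}$ tends to zero uniformly on closed subsets of $[1/12,11/12]$ of measure at least $1/4$. If $\lambda=\infty$, Lemma 5 shows that $B$ agrees with a $C^1$ function on a set of positive measure. If $\lambda<\infty$, the rank argument of Lemma 2 shows that $H^{(j)}$ is bounded along the subsequence, and the same conclusion follows. Both contradict $B\in\mathcal G$.

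Let $\omega_a(t)=(a^2/3)\rho^T(t,a)$. As $a\uparrow\infty$, $\omega_a(t)$ increases to $t^2$. With $\rho_2=\rho^T(\cdot,c)$ we have
$$\frac{c^2}3\tau^2(r)=\int\omega_{c\,s(r)}(r)\le\int r^2.$$
By the claim, $c_js(r_j)\to\infty$. The optimality of $r_j$ therefore gives, for each $a>0$ and all large $j$,

$$\int\omega_a(r_j)\le\int\big(X-\kappa h^{\mathrm T}m^{(j)}\big)^2\qquad\text{for all }h. \tag{14}$$

*Case $\lambda=\infty$.* Use the coordinates of S.6, with minimizers $Z^{(j)}$. Taking $h=0$ in (14) gives $\mathrm{Leb}\{|r_j|>a\}\le3a^{-2}\int X^2$ for large $j$.

Thus, for each small $\delta>0$, $B-Z^{(j)\mathrm T}m$ is uniformly bounded on closed subsets of $[\delta,1-\delta]$ of measure at least $1-3\delta$. The largest points of these sets are at least $1-2\delta$. Lemma 5 gives, almost surely,
$$\limsup\alpha_j\log|Z_3^{(j)}|\le0.$$

But $Z_3^{(j)}$ is normal. By (2) and (12), its standard deviation is at least $\{2+o(1)\}^{1/\alpha_j}$. Hence $P\{|Z^{(j)}_3|\le(3/2)^{1/\alpha_j}\}\to0$, a contradiction.

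*Case $\lambda<\infty$.* The identity $m(u)=\int(1_{\{v\le u\}}-u)m'(v)\,dv$ gives $|\kappa m|\le(\operatorname{tr}I)^{1/2}$. So the functions $\kappa m^{(j)}$ are uniformly bounded, and they converge to $\kappa m$ in $L^2$.

If $|H^{(j)}|\to\infty$ along a subsequence, then, by M3(i), $|r_j|\to\infty$ a.e. along a further subsequence. Then (14) would give $a^2/3\le\int X^2$ for every $a$. Hence $H^{(j)}$ is bounded.

Letting $j\to\infty$ and then $a\to\infty$ in (14) shows that every limit point minimizes $\int(X-\kappa h^{\mathrm T}m)^2$. Thus $H^{(j)}\to H^\infty$ almost surely, where $\kappa H^{\infty\mathrm T}m=\Pi X$ and $\Pi$ is the orthogonal projection in $L^2$ onto the span of the components of $\kappa m$.

Put $\ell_j=\int m^{(j)}$. Then, almost surely,

$$\ell_j^{\mathrm T}H^{(j)}\to\int H^{\infty\mathrm T}m=\langle\Pi X,1/\kappa\rangle=\langle X,\Pi(1/\kappa)\rangle.$$

The covariance operator of $X$ has eigenvalues $1/\{i(i+1)\}$, $i\ge1$ (Anderson and Darling 1952). The limit is therefore normal, with variance at most
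$$\frac12\int u(1-u)\,du=\frac1{12}.$$

The first component of $m^{(j)}$ is the function $d$ at $\lambda_j$. Since $\ell_j^{\mathrm T}H^{(j)}$ is normal, (2) with $h=(1,0,0)^{\mathrm T}$ and Lemma 6 give

$$\operatorname{var}\big(\ell_j^{\mathrm T}H^{(j)}\big)\ge\frac{(\int d)^2}{J}\ge\frac1{10.8}\qquad\text{for every }j.$$

Weak convergence of normal laws implies convergence of their variances, so this is a contradiction. ∎

## REFERENCES

Adjieteh, M., and Brazauskas, V. (2024), "Quantile Least Squares: A Flexible Approach for Robust Estimation and Validation of Location-Scale Families," arXiv:2402.07837.

Agostinelli, C., Locatelli, I., Marazzi, A., and Yohai, V. J. (2017), "Robust Estimators of Accelerated Failure Time Regression With Generalized Log-Gamma Errors," *Computational Statistics & Data Analysis*, 107, 92–106.

Agostinelli, C., Marazzi, A., and Yohai, V. J. (2014), "Robust Estimators of the Generalized Log-Gamma Distribution," *Technometrics*, 56, 92–101.

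Agostinelli, C., Marazzi, A., Yohai, V. J., and Randriamiharisoa, A. (2016), "Robust Estimation of the Generalized Loggamma Model: The R Package robustloggamma," *Journal of Statistical Software*, 70(7).

Anderson, T. W., and Darling, D. A. (1952), "Asymptotic Theory of Certain 'Goodness of Fit' Criteria Based on Stochastic Processes," *The Annals of Mathematical Statistics*, 23, 193–212.

Bassetti, F., and Regazzini, E. (2005), "Asymptotic Properties and Robustness of Minimum Dissimilarity Estimators of Location-Scale Parameters," *Teoriya Veroyatnostei i ee Primeneniya*, 50, 312–330.

Beran, R. (1997), "Diagnosing Bootstrap Success," *Annals of the Institute of Statistical Mathematics*, 49, 1–24.

Bogachev, V. I. (1998), *Gaussian Measures*, Providence, RI: American Mathematical Society.

Bolthausen, E. (1977), "Convergence in Distribution of Minimum-Distance Estimators," *Metrika*, 24, 215–227.

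Chen, J., and Rubin, H. (1986), "Bounds for the Difference Between Median and Mean of Gamma and Poisson Distributions," *Statistics & Probability Letters*, 4, 281–283.

Cox, G. (2020), "Almost Sure Uniqueness of a Global Minimum Without Convexity," *The Annals of Statistics*, 48, 584–606.

Hájek, J. (1970), "A Characterization of Limiting Distributions of Regular Estimates," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 14, 323–330.

He, X., Jurečková, J., Koenker, R., and Portnoy, S. (1990), "Tail Behavior of Regression Estimators and Their Breakdown Points," *Econometrica*, 58, 1195–1214.

Kim, J., and Pollard, D. (1990), "Cube Root Asymptotics," *The Annals of Statistics*, 18, 191–219.

La Riccia, V. N. (1982), "Asymptotic Properties of Weighted $L_2$ Quantile Distance Estimators," *The Annals of Statistics*, 10, 621–624.

Pimentel, L. P. R. (2014), "On the Location of the Maximum of a Continuous Stochastic Process," *Journal of Applied Probability*, 51, 152–161.

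Pollard, D. (1980), "The Minimum Distance Method of Testing," *Metrika*, 27, 43–70.

Prentice, R. L. (1974), "A Log Gamma Model and Its Maximum Likelihood Estimation," *Biometrika*, 61, 539–544.

Rousseeuw, P. J., and Leroy, A. M. (1987), *Robust Regression and Outlier Detection*, New York: Wiley.

Shorack, G. R., and Wellner, J. A. (1986), *Empirical Processes With Applications to Statistics*, New York: Wiley.

Stacy, E. W. (1962), "A Generalization of the Gamma Distribution," *The Annals of Mathematical Statistics*, 33, 1187–1192.

Watson, G. N. (1959), "A Note on Gamma Functions," *Edinburgh Mathematical Notes*, 42, 7–9.

Yohai, V. J., and Zamar, R. H. (1988), "High Breakdown-Point Estimates of Regression by Means of the Minimization of an Efficient Scale," *Journal of the American Statistical Association*, 83, 406–413.
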